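# How many limits does a test for the domain of attraction need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Olivero and Talay test whether an i.i.d. sample comes from the domain of attraction of the Normal law, assuming that it comes from the domain of attraction of some stable law. Their guarantees involve two iterated limits. We determine the smallest number of iterated limits with which any test can be consistent, pointwise in the law of the data. This number is two in their setting, and three without their assumption. For general stationary ergodic data, and for continuous functions of McKean–Vlasov particles which are only known to propagate chaos, it is three with the assumption and four without it. With fewer limits, the worst-case power does not exceed the level.

We also characterize the functions of the stable index which are limiting powers of tests with two limits. They are the functions of Baire class one for i.i.d. data, the left-continuous functions for ergodic data, and the continuous functions for particles.

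## 1 Introduction

One often wants to learn from a sample whether its law has heavy tails. An important example is the simulation of a particle system

$$
Y^{i,m}_t=Y^i_0+\int_0^t\frac1m\sum_{j=1}^m\beta(Y^{i,m}_s,Y^{j,m}_s)\,ds+\int_0^t\frac1m\sum_{j=1}^m\gamma(Y^{i,m}_s,Y^{j,m}_s)\,dW^i_s,\quad 1\le i\le m, \tag{1.1}
$$

with i.i.d. initial conditions and independent Brownian motions. One would like to know whether a given function is integrable under the law of the McKean–Vlasov limit $Y$.

Hawkins [8] showed that sequential tests cannot separate finite means from infinite means with uniformly small errors. Olivero and Talay [16] therefore assume that the law $F$ of the data lies in the domain of attraction $\mathrm{DA}(\alpha)$ of a stable law, and they test

$$
\mathbf H_0:\ F\in\mathrm{DA}(2)\qquad\text{against}\qquad \mathbf H_1:\ F\in\mathrm{DA}(\alpha)\text{ for some }0<\alpha<2 .
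$$

They cut $m$ independent observations into $n$ blocks and build a rejection region $C_{n,m}$ from the bivariation of the block sums. They prove that

$$
\limsup_{n\to\infty}\limsup_{m\to\infty}\mathbb P(C_{n,m})\le q\ \text{ under }\mathbf H_0,\qquad \lim_{n\to\infty}\lim_{m\to\infty}\mathbb P(C_{n,m})=1\ \text{ under }\mathbf H_1. \tag{1.2}
$$

They ask how to link $n$ to $m$, and they mention particles which propagate chaos as a potential application.

Three improvements of (1.2) thus come to mind: merging the two limits, removing the assumption that $F$ lies in some domain of attraction, and covering particles or general ergodic data. We show that no statistic achieves any one of them, and we compute what each one costs.

### Schemes and tests

We consider three sampling schemes. Each model in a scheme has a *target law* $F$, which we always suppose non-degenerate.

- **(I)** The observations $X_1,X_2,\dots$ are i.i.d. with law $F$.
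- **(E)** The sequence $(X_j)$ is stationary and ergodic with marginal law $F$.
- **(P)** The sample of size $m$ is $X_j=f(Y^{j,m}_1)$, $1\le j\le m$, where $f$ is continuous and (1.1) propagates chaos. Here $F$ is the law of $f(Y_1)$.

A *test* is a measurable function $\varphi:\mathbb R^m\to[0,1]$ of the sample, which gives the probability of rejecting. A *$k$-fold test* is a family $\Phi=(\varphi_{n_1,\dots,n_k})$ of tests indexed by $k\ge1$ positive integers, each member having its own sample size. Its upper and lower powers in a given model are

$$
\overline p=\limsup_{n_1\to\infty}\cdots\limsup_{n_k\to\infty}\mathbb E\,\varphi_{n_1,\dots,n_k},\qquad
\underline p=\liminf_{n_1\to\infty}\cdots\liminf_{n_k\to\infty}\mathbb E\,\varphi_{n_1,\dots,n_k}.
$$

The null hypothesis is always $\mathbf H_0$. The alternative is $\mathbf H_1$ in the *restricted problem*, and $F\notin\mathrm{DA}(2)$ in the *unrestricted problem*. We say that $\Phi$ has *level* $q$ if $\overline p\le q$ in every model of the null hypothesis. It is *consistent* if it has level $0$ and $\underline p=1$ in every model of the alternative.

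Our main result is the following.

**Theorem 1.1.** *Choose a scheme and a problem, and let $K$ be given by the table.*

| | restricted problem | unrestricted problem |
|---|:-:|:-:|
| (I) independent data | 2 | 3 |
| (E) ergodic data | 3 | 4 |
| (P) particles | 3 | 4 |

1. *There is a consistent $K$-fold test.*
2. *Let $k<K$. For every $k$-fold test of level $q$ and every $\varepsilon>0$, some model of the alternative has $\underline p\le q+\varepsilon$.*

The second claim remains true within much smaller classes of models. We only use target laws with a density. In (E) we only use functions of stationary reversible Markov chains, and in (P) we use a single linear system in $\mathbb R^3$. In the unrestricted problem we only use laws whose moments of all orders less than $2$ are finite.

In particular, no choice of $n$ as a function of $m$, or of the data, turns (1.2) into a statement with one limit. Any sequence of tests whose power tends to $1$ on all of $\mathbf H_1$ satisfies

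$$
\sup_{F\in\mathrm{DA}(2)}\ \limsup_{m\to\infty}\ \mathbb E_F\,\varphi_m=1 .
$$

Our second result describes what remains possible. Say that $\pi:(0,2]\to[0,1]$ is *$k$-attainable* in a scheme if some $k$-fold test satisfies $\overline p=\underline p=\pi(\alpha)$ for every $\alpha$ and every model with $F\in\mathrm{DA}(\alpha)$. Recall that functions of Baire class $0$ are the continuous ones, and that functions of Baire class $j$ are pointwise limits of functions of class $j-1$.

**Theorem 1.2.**

1. *In (I), for $k\ge1$, $\pi$ is $k$-attainable if and only if it is of Baire class $k-1$.*
2. *In (P), for $k\ge2$, $\pi$ is $k$-attainable if and only if it is of Baire class $k-2$.*
3. *In (E), $\pi$ is $2$-attainable if and only if it is left-continuous.*
4. *In (E) and (P), only the constant functions are $1$-attainable.*

The function which equals $1$ on $(0,2)$ and $q<1$ at $2$ is of Baire class one but is not left-continuous. This is why (1.2) is possible for independent data and impossible in the two other schemes. For ergodic data, two limits decide between $\alpha\le c$ and $\alpha>c$, but not between $\alpha<c$ and $\alpha\ge c$, for $0<c<2$.

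### Earlier work

The topological approach to consistent testing is due to Le Cam and Schwartz [11], Cover [3] and Dembo and Peres [5]. For a recent account see Boeken, Skapinakis, Genin and Mooij [2]. These are the closest results to ours. They concern one limit, and their central condition is that the hypotheses be $F_\sigma$ sets. The case $k=1$ of Lemma 5.1 is their argument.

Tests for ergodic processes, again with one limit, are studied by Nobel [14], Morvai and Weiss [13] and Yao [17]. Fooling a test by means of a slowly moving hidden state is a familiar device in that literature.

For i.i.d. data, consistent estimation of the tail index is classical [12]. The lower bounds of Hall and Welsh [7] and Novak [15] concern rates of estimation. The idea of measuring a problem by its number of limits goes back to Baire. It is used in learning theory by Kelly [10] and in numerical analysis by Hansen [18]. We know of no earlier computation of this number for domains of attraction.

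**Plan of the paper.** Section 2 collects the classical facts that we use. Section 3 introduces two statistics, from which Section 4 builds all our tests. Section 5 proves the lower bounds of Theorem 1.1, and Section 6 completes the proof of Theorem 1.2. The conclusion discusses the scope of the results. An elementary lemma is proved in the Appendix.

## 2 Reminders on domains of attraction and Borel classes

For $X$ with non-degenerate law $F$ and $x>0$, set

$$
U(x)=\mathbb E\big[X^2\mathbf 1_{|X|\le x}\big],\qquad V(x)=\mathbb E\big[X^2\wedge x^2\big],\qquad r(x)=\frac{2U(x)}{V(x)} .
$$

The function $r$ is right-continuous and takes values in $[0,2]$. The next statement gathers results from Feller [6, Sections VIII.9 and XVII.5] and Karamata's theorem [1, Section 1.5].

**Theorem 2.1.**

1. *$F\in\mathrm{DA}(2)$ if and only if $U$ is slowly varying, and if and only if $r(x)\to2$ as $x\to\infty$.*
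2. *If $F\in\mathrm{DA}(\alpha)$, then $r(x)\to\alpha$ and $\sup\{u\in[0,2]:\mathbb E|X|^u<\infty\}=\alpha$.*
3. *Let $X\ge0$ and $0<\alpha\le2$. If $\mathbb P(X>x)$ is regularly varying with index $-\alpha$, then $F\in\mathrm{DA}(\alpha)$. This holds in particular if $X$ has a regularly varying density with index $-\alpha-1$.*

In a separable metric space, $\Sigma^0_1$ is the class of open sets. The class $\Pi^0_k$ consists of the complements of $\Sigma^0_k$ sets, and $\Sigma^0_{k+1}$ of the countable unions of $\Pi^0_k$ sets. We write $\mathcal C=\{0,1\}^{\mathbb N}$ for the Cantor space, with a metric bounded by $1$. The following facts are in Kechris [9, Theorems 22.4, 24.3 and 24.10].

**Theorem 2.2.**

1. *For each $k\ge1$, some $\Pi^0_k$ subset of $\mathcal C$ is not $\Sigma^0_k$.*
2. *A real function $\pi$ on a separable metric space is of Baire class $j$, where $0\le j<\infty$, if and only if all the sets $\{\pi<c\}$ and $\{\pi>c\}$ are $\Sigma^0_{j+1}$.*

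## 3 Statistics based on truncated moments

Let $U_m$ and $V_m$ be the versions of $U$ and $V$ computed from the empirical law of $X_1,\dots,X_m$. Set

$$
r_m(x)=\frac{2U_m(x)}{V_m(x)+1/m},\qquad \overline r_m(x)=m\int_x^{x+1/m}r_m(y)\,dy,
$$

$$
\widehat\alpha_m=\overline r_m(m^{1/5}),\qquad \widehat s_{n,m}=\min\big\{\overline r_m(x):\ n\le x\le n\vee m^{1/5}\big\}.
$$

By dominated convergence, $\overline r_m(x)$ is jointly continuous in $x$ and the sample. Hence $\widehat\alpha_m$ and $\widehat s_{n,m}$ are continuous functions of the sample, with values in $[0,2]$.

**Proposition 3.1.** *In scheme (I), $\widehat s_{n,m}$ converges in probability to $s_n:=\inf_{x\ge n}r(x)$ as $m\to\infty$. If $F\in\mathrm{DA}(\alpha)$, then $\widehat\alpha_m$ converges in probability to $\alpha$.*

*Proof.* Let $\Delta_m$ be the Kolmogorov distance between the law of $|X|$ and its empirical version, so that $\Delta_m=O_{\mathbb P}(m^{-1/2})$. We have

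$$
V(x)=\int_0^x2y\,\mathbb P(|X|>y)\,dy,\qquad U(x)=V(x)-x^2\,\mathbb P(|X|>x).
$$

It follows that $|V_m(x)-V(x)|\le x^2\Delta_m$ and $|U_m(x)-U(x)|\le2x^2\Delta_m$. Since $V(x)\ge V(1)>0$ for $x\ge1$, we obtain

$$
\sup_{1\le x\le2m^{1/5}}|r_m(x)-r(x)|\longrightarrow0\quad\text{in probability}.
$$

The second claim now follows from Theorem 2.1. For the first one, the last display gives $\widehat s_{n,m}\ge s_n-o_{\mathbb P}(1)$. Conversely, fix $x\ge n$. For large $m$ we have $\widehat s_{n,m}\le\overline r_m(x)$, and $\overline r_m(x)\to r(x)$ in probability because $r$ is right-continuous. ∎

The next lemma shows that dependence costs at most one limit.

**Lemma 3.2.** *Consider a $k$-fold test whose members are continuous. There is a $(k+1)$-fold test whose upper and lower powers, in any model of (E) or (P), equal those of the given test for i.i.d. data with the same target law.*

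*Proof.* Let $\varphi$ be a member with sample size $m$, and let $\widehat F_N$ be the empirical law of a sample of size $N$. Replace $\varphi$ by $\int\varphi\,d\widehat F_N^{\otimes m}$, and make $N$ the last index.

In both schemes $\widehat F_N\to F$ weakly in probability, by the ergodic theorem or by propagation of chaos. The map $G\mapsto\int\varphi\,dG^{\otimes m}$ is bounded and weakly continuous. So the power of the new member tends to $\int\varphi\,dF^{\otimes m}$ as $N\to\infty$. ∎

## 4 Tests with the smallest number of limits

We now prove the existence claims of Theorems 1.1 and 1.2. Constant functions are obviously $1$-attainable.

**Functions of Baire class $k-1$.** Write $\pi$ as an iterated limit of continuous functions $\pi_{n_1,\dots,n_{k-1}}:(0,2]\to[0,1]$. By Proposition 3.1, the tests

$$
\varphi_{n_1,\dots,n_{k-1},m}=\pi_{n_1,\dots,n_{k-1}}\big(\widehat\alpha_m\vee\tfrac1m\big)
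$$

show that $\pi$ is $k$-attainable in (I). By Lemma 3.2, it is $(k+1)$-attainable in (E) and (P). The function $\mathbf 1_{\alpha<2}$ is of Baire class one, so this also gives Theorem 1.1(1) for the restricted problem.

**The unrestricted problem.** Take

$$
\varphi_{n_1,n_2,m}=1\wedge n_1\big(2-\widehat s_{n_2,m}\big).
$$

In (I), letting $m$ and then $n_2$ tend to infinity gives the power $1\wedge n_1(2-\liminf_{x\to\infty}r(x))$. As $n_1\to\infty$, this tends to $\mathbf 1_{F\notin\mathrm{DA}(2)}$ by Theorem 2.1(1). Lemma 3.2 then gives consistent $4$-fold tests in (E) and (P).

**Left-continuous functions in (E).** Let $F\in\mathrm{DA}(\alpha)$. Set $M(u)=\mathbb E(1\vee|X|)^u\in[1,\infty]$ and

$$
u_n=\sup\{u\in[0,2]:\ M(u)\le n+1\}.
$$

Define $\widehat u_{n,m}$ in the same way from the empirical law.

Either $M\equiv1$, or $M$ is strictly increasing where it is finite. Thus $M(u)<n+1$ for $0\le u<u_n$, and $M(u)>n+1$ for $u_n<u\le2$. The ergodic theorem gives $\widehat u_{n,m}\to u_n$ almost surely, and Theorem 2.1(2) gives $u_n\uparrow\alpha$.

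Let $\pi$ be left-continuous, and extend it by $0$ to $(-\infty,0]$. The functions $\pi_n(u)=n\int_{u-1/n}^u\pi(v)\,dv$ are continuous, and $\pi_n(u_n)\to\pi(\alpha)$. The tests $\pi_n(\widehat u_{n,m})$ therefore show that $\pi$ is $2$-attainable.

**Remark 4.1.** Proposition 3.1 uses independence only through the bound $\Delta_m=O_{\mathbb P}(m^{-1/2})$. This bound holds for every stationary sequence with a finite range of dependence, since such a sequence splits into finitely many i.i.d. subsequences. Our results for (I) thus extend to these sequences, with an unknown range. The two additional conditions of [16, Section 7.4] are not needed for our tests.

**Remark 4.2.** If $\mathbf H_0$ is replaced by the smaller hypothesis $\mathbb EX^2<\infty$, one limit suffices against $\mathbf H_1$ in (I). Reject when $V_m(m^{1/5})>\log m$. Indeed, $V$ is bounded in the first case and regularly varying with index $2-\alpha>0$ in the second. The second limit in (1.2) is therefore forced by the members of $\mathrm{DA}(2)$ with infinite variance.

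## 5 Optimality of the number of limits: Proof of Theorem 1.1(2)

We parametrize models by points of $\mathcal C$ in such a way that the power of every test is nearly continuous. A $k$-fold test can then only recognize $\Sigma^0_{k+1}$ sets of parameters. We next construct families in which $\mathbf H_0$ holds on a more complicated set.

### 5.1 From tests to Borel sets

**Lemma 5.1.** *Let $(v_{n_1,\dots,n_k})$ be continuous functions from a separable metric space to $[0,1]$. Let $\overline v$ and $\underline v$ be their iterated upper and lower limits. For each $c\in\mathbb R$ there is a $\Sigma^0_{k+1}$ set $S$ such that*

$$
\{\overline v<c\}\subset S\subset\{\underline v\le c\}. \tag{5.1}
$$

*Proof.* We show by induction on $k\ge0$ that $S$ can be chosen in $\Sigma^0_{k+1}$, and also in $\Pi^0_{k+1}$. For $k=0$, take $\{v<c\}$ and $\{v\le c\}$ respectively.

For $k\ge1$, fix $n_1=n$. The induction hypothesis gives sets $S_n\in\Pi^0_k$ and $S'_n\in\Sigma^0_k$ which satisfy (5.1) for the remaining indices. Then $\liminf_nS_n\in\Sigma^0_{k+1}$ and $\limsup_nS'_n\in\Pi^0_{k+1}$.

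A point with $\overline v<c$ lies in $S_n$ and in $S'_n$ for all large $n$. A point which lies in infinitely many $S_n$, or in infinitely many $S'_n$, has $\underline v\le c$. So both sets satisfy (5.1). ∎

### 5.2 Hiding mass from the observer

We use one particle system throughout. In dimension $3$, take

$$
Y^i_0=0,\qquad \beta(y,y')=(0,0,y'_2),\qquad \gamma\equiv\operatorname{diag}(1,1,0).
$$

The solution of (1.1) at time $1$ is

$$
Y^{i,m}_1=\big(W^{i,1}_1,\,W^{i,2}_1,\,\zeta_m\big),\qquad \zeta_m=\int_0^1\frac1m\sum_{j=1}^mW^{j,2}_s\,ds. \tag{5.2}
$$

The variable $\zeta_m$ is centered Gaussian with variance $1/(3m)$, and it is independent of the $W^{i,1}$. The system propagates chaos, and its limit is $Y_t=(W^1_t,W^2_t,0)$.

**Lemma 5.2.** *Let $\Theta$ be a separable metric space. For $\theta\in\Theta$ and $s=1,2,\dots$, let $F_{\theta,s}$ be a law with support $[1,\infty)$. Suppose that $\theta\mapsto F_{\theta,s}$ is continuous in total variation for each $s$. There are functions $f_\theta$ on $\{y\in\mathbb R^3:y_3\ne0\}$ with the following properties.*

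1. *The power of any test on the sample $(f_\theta(Y_1^{j,m}))_{j\le m}$ is continuous in $\theta$.*
2. *Suppose that $F_{\theta,s}$ converges weakly, as $s\to\infty$, to a law $F_\theta$ with support $[1,\infty)$. Then $f_\theta$ extends continuously to $\mathbb R^3$, and $f_\theta(Y_1)$ has law $F_\theta$.*

*Proof.* Define $F_{\theta,s}$ for real $s\ge1$ by linear interpolation, and let $F_{\theta,s}=F_{\theta,1}$ for $0<s<1$. Let $g$ be the standard Normal distribution function and set

$$
f_\theta(y)=F_{\theta,1/|y_3|}^{-1}\big(g(y_1)\big),
$$

where $F^{-1}$ denotes the quantile function. Given $\zeta_m$, the sample is i.i.d. with law $F_{\theta,1/|\zeta_m|}$. The first claim follows by dominated convergence.

A law with support $[1,\infty)$ has a continuous quantile function on $(0,1)$. Weak convergence to such a law implies locally uniform convergence of the quantile functions. The second claim follows by setting $f_\theta(y_1,y_2,0)=F_\theta^{-1}(g(y_1))$. ∎

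We now describe the laws that we shall use. Let $\nu_0$ be a probability measure on $[1,\infty)$ with a positive density. Let $\nu_1,\nu_2,\dots$ be absolutely continuous measures on $[1,\infty)$ whose masses add up to at most $\eta$. Let $O_1,O_2,\dots$ be open subsets of $\mathcal C$. For $\omega\in\mathcal C$, define the law

$$
F_\omega\ \propto\ \nu_0+\sum_{\lambda\ge1}\mathbf 1_{O_\lambda}(\omega)\,\nu_\lambda. \tag{5.3}
$$

**Proposition 5.3.** *Consider scheme (E) or (P), or consider scheme (I) and suppose that all the $O_\lambda$ are clopen. There are models with target laws $F_\omega$, $\omega\in\mathcal C$, which have the following property. For every $k$-fold test and every $c$, some $\Sigma^0_{k+1}$ set $S\subset\mathcal C$ satisfies*

$$
\{\omega:\ \overline p(\omega)<c-\eta\}\subset S\subset\{\omega:\ \underline p(\omega)\le c+\eta\}. \tag{5.4}
$$

*Proof.* By Lemma 5.1, it suffices to show that the power of each single test is within $\eta$ of a continuous function of $\omega$ with values in $[0,1]$. Let $h_\lambda(\omega)$ be the distance from $\omega$ to $\mathcal C\setminus O_\lambda$, with $h_\lambda=1$ if $O_\lambda=\mathcal C$. Set $h_0=1$. For $\lambda\ge1$, the function $h_\lambda$ is continuous and is positive exactly on $O_\lambda$.

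*Scheme (I).* The indicators in (5.3) are continuous. Hence $\omega\mapsto F_\omega$ is continuous in total variation, and so is the law of the sample.

*Scheme (P).* Apply Lemma 5.2 to

$$
F_{\omega,s}\ \propto\ \nu_0+\sum_{\lambda\ge1}\big(1\wedge s\,h_\lambda(\omega)\big)\,\nu_\lambda .
$$

These laws are continuous in $\omega$ in total variation, and they converge to $F_\omega$ as $s\to\infty$.

*Scheme (E).* We define a Markov chain whose states are the pairs $z=(\lambda,x)$ with $\lambda\ge0$ and $x\ge1$. Only $x$ is observed. Write $h(z)=h_\lambda(\omega)$, and define the probability measure

$$
\mu_\omega(\{\lambda\}\times dx)\ \propto\ \mathbf 1_{h_\lambda(\omega)>0}\;\nu_\lambda(dx).
$$

Let $\rho_\omega$ be the probability measure proportional to $h(z)\mu_\omega(dz)$. The transition kernel is

$$
R_\omega(z,\cdot)=(1-h(z))\,\delta_z+h(z)\,\rho_\omega .
$$

The measure $\mu_\omega(dz)h(z)\rho_\omega(dz')$ is symmetric, so the chain is reversible with respect to $\mu_\omega$. If $\psi$ is bounded and $R_\omega\psi=\psi$ holds $\mu_\omega$-almost everywhere, then $h\,(\psi-\int\psi\,d\rho_\omega)=0$. Since $h>0$ almost everywhere, $\psi$ is almost everywhere constant. The stationary chain is therefore ergodic, and its observed coordinate has law $F_\omega$.

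The initial state has $\lambda=0$ with probability at least $1/(1+\eta)\ge1-\eta$. So the power of a test is within $\eta$ of its conditional power given this event. Given this event, the initial law is $\delta_0\otimes\nu_0$, which does not depend on $\omega$.

It remains to see that the conditional power is continuous. For each $z$, the map $\omega\mapsto R_\omega(z,\cdot)$ is continuous in total variation, because $\rho_\omega$ is proportional to $\sum_\lambda h_\lambda(\omega)\,\delta_\lambda\otimes\nu_\lambda$. The total variation distance between the conditional laws of $(Z_1,\dots,Z_m)$ under $\omega$ and $\omega'$ is at most

$$
\sum_{j<m}\mathbb E\,\big\|R_\omega(Z_j,\cdot)-R_{\omega'}(Z_j,\cdot)\big\|_{\rm TV},
$$

where $(Z_j)$ is the conditioned chain with parameter $\omega$. This tends to $0$ as $\omega'\to\omega$, by dominated convergence. ∎

### 5.3 Two families of laws

Our first family stays inside the domains of attraction.

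**Proposition 5.4.** *Let $0<t_1<t_2<\cdots$ converge to $t\le2$, and let $\eta>0$. Let $(O_{il})_{i,l\ge1}$ be open sets which decrease in $l$. There is a family (5.3), built on these open sets, such that:*

1. *$F_\omega\in\mathrm{DA}(t)$ if $\omega\notin\bigcup_i\bigcap_lO_{il}$;*
2. *$F_\omega\in\mathrm{DA}(t_i)$ if $i$ is the smallest index with $\omega\in\bigcap_lO_{il}$.*

*Proof.* Set $\delta_i=t-t_i$ and $c_i=\eta\,t_i2^{-i}$. On $[1,\infty)$, define

$$
\nu_0(dy)=t\,y^{-t-1}dy,\qquad \nu_{il}(dy)=c_i\,y^{-t-1}\Big[(y\wedge l)^{\delta_i}-\big(y\wedge(l-1)\big)^{\delta_i}\Big]dy .
$$

The measure $\sum_l\nu_{il}$ has density $c_iy^{-t_i-1}$ and mass $\eta2^{-i}$, as required.

Let $L_i\in\{0,1,\dots,\infty\}$ be the number of $l$ such that $\omega\in O_{il}$. The sum over $l$ in (5.3) telescopes, so the density of $F_\omega$ is proportional to $y^{-t-1}\ell(y)$, where

$$
\ell(y)=t+\sum_ic_i\,(y\wedge L_i)^{\delta_i}.
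$$

Suppose that all the $L_i$ are finite, and fix $I$. For $y>\max_{i<I}L_i$, the terms with $i<I$ are constant, so that

$$
\ell(y)\le\ell(2y)\le2^{\delta_I}\ell(y).
$$

As $\delta_I\to0$ and $\ell$ is monotone, $\ell$ is slowly varying. Theorem 2.1(3) gives $F_\omega\in\mathrm{DA}(t)$.

Now let $i$ be the smallest index with $L_i=\infty$. The terms before the $i$-th one are bounded, and those after it add up to $O(y^{\delta_{i+1}})$. Thus $\ell(y)\sim c_iy^{\delta_i}$, and $F_\omega\in\mathrm{DA}(t_i)$. ∎

In the second family, the truncated variance has a sequence of sudden increases. Each of them can be made negligible by adding mass at smaller scales.

**Proposition 5.5.** *Let $(O_{ij})_{i,j\ge1}$ be open sets and let $\eta>0$. There is a family (5.3), built on these sets and on $\mathcal C$ itself, such that*

$$
F_\omega\in\mathrm{DA}(2)\iff\omega\in\bigcap_i\liminf_{j\to\infty}O_{ij}.
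$$

*Every $F_\omega$ has finite moments of all orders less than $2$.*

*Proof.* Enumerate the pairs $(i,j)$ as $(i_l,j_l)$, $l\ge1$. Set $e_l=\mathbf 1_{O_{i_lj_l}}(\omega)$ and $T_l=((l+1)!)^2$. The intervals $[T_l/2,T_l+1)$ are disjoint. For $\sigma\ge0$, let

$$
w(\sigma)=2+\kappa\sum_l2^{-i_l}T_l\,\mathbf 1_{[T_l,T_l+1)}(\sigma)+\kappa\sum_l l\,e_l\,\mathbf 1_{[T_l/2,T_l)}(\sigma). \tag{5.5}
$$

Let $F_\omega$ have density proportional to $y^{-3}w(\log y)$ on $[1,\infty)$.

This law has the form (5.3). The constant $2$ gives $\nu_0$, and the terms of the first sum are attached to the open set $\mathcal C$. The two sums carry a mass of at most $\kappa\sum_l(T_le^{-2T_l}+le^{-T_l})$, which is at most $\eta$ for small $\kappa>0$. The claim on moments follows from $w(\sigma)=O(1+\sigma)$.

The truncated second moment $U(e^s)$ is proportional to $\mathcal W(s)=\int_0^sw$. By Theorem 2.1(1) and monotonicity, $F_\omega\in\mathrm{DA}(2)$ if and only if

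$$
\frac1{\mathcal W(s)}\int_s^{s+1}w(\sigma)\,d\sigma\longrightarrow0\qquad(s\to\infty). \tag{5.6}
$$

Since $\mathcal W(s)\ge2s$ and $l/T_l\to0$, the constant and the second sum in (5.5) contribute $o(1)$ to the integral term in (5.6).

The first sum contributes only when $|s-T_l|<1$ for some $l$. Its contribution is then at most $\kappa2^{-i_l}T_l/\mathcal W(T_l-1)$, and at $s=T_l$ it equals $\kappa2^{-i_l}T_l/\mathcal W(T_l)$. Because $\sum_{l'<l}(l'+1)T_{l'}=o(T_l)$, we have

$$
\mathcal W(T_l-1)\sim\mathcal W(T_l)\sim T_l\,\big(2+\kappa\,l\,e_l/2\big).
$$

So (5.6) holds if and only if

$$
\frac{2^{-i_l}}{4+\kappa\,l\,e_l}\longrightarrow0\qquad(l\to\infty).
$$

This convergence is automatic along the indices with $e_l=1$. Along the indices with $e_l=0$, it means that each value of $i_l$ occurs only finitely often. In other words, for each $i$ we have $\omega\notin O_{ij}$ for only finitely many $j$. ∎

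### 5.4 End of the proof

We need the following classical normal forms, which are proved in the Appendix.

**Lemma 5.6.** *Let $A\subset\mathcal C$.*

1. *If $A\in\Pi^0_3$, then $\mathcal C\setminus A=\bigcup_i\bigcap_lO_{il}$ for some open sets $O_{il}$ which decrease in $l$. If $A\in\Pi^0_2$, these sets can be taken clopen.*
2. *If $A\in\Pi^0_4$, then $A=\bigcap_i\liminf_jO_{ij}$ for some open sets $O_{ij}$. If $A\in\Pi^0_3$, these sets can be taken clopen.*

Adding dummy indices to the test, we may suppose that $k=K-1$. By Theorem 2.2(1), there is a set $A\in\Pi^0_K$ which is not $\Sigma^0_K$. Set $\eta=\varepsilon/3$.

In the restricted problem, combine Lemma 5.6(1) with Proposition 5.4 for $t=2$. In the unrestricted problem, combine Lemma 5.6(2) with Proposition 5.5. In each of the six cases we obtain a family (5.3) such that

$$
F_\omega\in\mathrm{DA}(2)\ \text{ for }\omega\in A,\qquad F_\omega\text{ belongs to the alternative for }\omega\notin A .
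$$

In scheme (I), the value of $K$ is exactly the one for which Lemma 5.6 provides clopen sets. So Proposition 5.3 applies in all cases.

Use it with $c=q+2\eta$. As the test has level $q$, the set $S$ in (5.4) contains $A$. But $S$ is $\Sigma^0_K$ and $A$ is not, so there is a point $\omega\in S\setminus A$. The corresponding model belongs to the alternative and satisfies $\underline p\le q+3\eta=q+\varepsilon$. ∎

**Remark 5.7.** In (I), the lower bounds also hold when the members of $\Phi$ are sequential tests which stop almost surely under every law with a density, as in [8]. Indeed, if $\tau$ is the stopping time, then for every $m$,

$$
|\mathbb E_F\varphi-\mathbb E_G\varphi|\le\mathbb P_F(\tau>m)+2m\|F-G\|_{\rm TV}.
$$

The power is thus continuous in total variation, which is all that we have used.

## 6 Attainable power functions: Proof of Theorem 1.2

In view of Section 4, it remains to prove that the conditions are necessary. Replacing each member $\varphi$ by $1-\varphi$ shows that $1-\pi$ is $k$-attainable whenever $\pi$ is.

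### 6.1 Left-continuous and constant functions

Let $\pi$ be $2$-attainable in (E), and suppose that it is not left-continuous at $t$. Changing $\pi$ into $1-\pi$ if necessary, we find $\eta>0$ and a strictly increasing sequence $t_i\to t$ such that $\pi(t_i)>\pi(t)+4\eta$ for all $i$.

Take $A\in\Pi^0_3\setminus\Sigma^0_3$. Lemma 5.6(1) and Proposition 5.4 give laws whose index is $t$ on $A$, and one of the $t_i$ outside $A$. For $c=\pi(t)+2\eta$, the inclusions (5.4) force $S=A$. This is impossible since $S\in\Sigma^0_3$.

Next, let $\pi$ be $1$-attainable in (E) or (P), and suppose that $\pi(s)\ne\pi(t)$ for some $s<t$. We may assume that $\pi(t)>\pi(s)+4\eta$ for some $\eta>0$.

Take $A\in\Pi^0_2\setminus\Sigma^0_2$ and write $A=\bigcap_lO_{1l}$ with decreasing open sets. Apply Proposition 5.4 with $t_1=s$ and $O_{il}=\emptyset$ for $i\ge2$. The index is $s$ on $A$ and $t$ outside $A$. For $c=\pi(s)+2\eta$, the inclusions (5.4) again force $S=A$, whereas $S\in\Sigma^0_2$.

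This proves claims 3 and 4.

### 6.2 Removing one limit

The next lemma is a topological form of jump inversion; see de Brecht [4] for related statements. Its proof uses the usual category quantifiers [9, Sections 8 and 22].

**Lemma 6.1.** *Let $D$ be a compact convex subset of a separable Hilbert space $\mathcal H$. Let $S\subset D^{\mathbb N}$ be $\Sigma^0_{k+1}$, with $k\ge1$. There is a $\Sigma^0_k$ set $S^*\subset D$ such that:*

1. *if every sequence in $D$ which converges to $y$ lies in $S$, then $y\in S^*$;*
2. *if $y\in S^*$, then some sequence which converges to $y$ lies in $S$.*

*Proof.* Let $\mathcal Z$ be the separable Banach space of sequences in $\mathcal H$ which tend to $0$, with the supremum norm. Let $\mathrm{pr}$ be the nearest-point projection onto $D$. For $y\in D$ and $z\in\mathcal Z$, set

$$
\theta(y,z)=\big(\mathrm{pr}(y+z_n)\big)_{n\ge1}\in D^{\mathbb N}.
$$

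This sequence converges to $y$ and depends continuously on $z$. For a Borel set $S$ and an open ball $B\subset\mathcal Z$, define

$$
S_y=\{z:\ \theta(y,z)\in S\},\qquad S^B=\{y:\ S_y\cap B\text{ is not meagre}\}.
$$

By Baire's theorem, any $S^B$ has properties 1 and 2. It remains to prove that $S\in\Sigma^0_{k+1}$ implies $S^B\in\Sigma^0_k$. Notice that $S\mapsto S^B$ commutes with countable unions.

For $k=1$, it thus suffices to show that $S^B$ is open when $S$ is closed. Let $y\in S^B$. The set $S_y$ is closed, so $S_y\cap B$ contains a ball $B(z^0,2\delta)$. Take $y'\in D$ with $|y'-y|<\delta$, and take $z\in B(z^0,\delta)$. For $J\ge1$, define

$$
z^J_n=z_n+(y'-y)\,\mathbf 1_{n\le J}.
$$

Then $z^J\in B(z^0,2\delta)$, so $\theta(y,z^J)\in S$. The first $J$ terms of $\theta(y,z^J)$ and $\theta(y',z)$ agree. Since $S$ is closed in the product topology, letting $J\to\infty$ gives $\theta(y',z)\in S$. Hence $S_{y'}$ contains $B(z^0,\delta)$, and $y'\in S^B$.

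For $k\ge2$, we argue by induction, and it suffices to consider $S\in\Pi^0_k$. Fix a countable base of open balls. The Borel set $S_y$ is non-meagre in $B$ if and only if its complement is meagre in some basic ball $B'\subset B$. Therefore

$$
S^B=\bigcup_{B'\subset B}D\setminus(S^c)^{B'} .
$$

By the induction hypothesis, this is a countable union of $\Pi^0_{k-1}$ sets. ∎

### 6.3 End of the proof

Let $\Omega=[0,2]^{\mathbb N}$. For $a\in\Omega$, set $\overline a(\sigma)=a_j\vee(1/j)$ for $j-1\le\sigma<j$. Define a law $G_a$ on $[1,\infty)$ by

$$
G_a\big((e^s,\infty)\big)=\exp\Big(-\int_0^s\overline a(\sigma)\,d\sigma\Big),\qquad s\ge0 .
$$

It is a probability measure because $\sum_j1/j=\infty$. Its density is positive on $[1,\infty)$ and depends continuously on $a$ at each point. By Scheffé's lemma, $a\mapsto G_a$ is continuous in total variation. If $a_j\to\alpha\in(0,2]$, the tail of $G_a$ is regularly varying with index $-\alpha$, so that $G_a\in\mathrm{DA}(\alpha)$.

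*Scheme (I).* Let $\pi$ be $k$-attainable. The power of each member under $G_a$ is continuous in $a$. For each $c$, Lemma 5.1 gives a $\Sigma^0_{k+1}$ set $S_c\subset\Omega$. This set contains every sequence converging to $\alpha$ if $\pi(\alpha)<c$, and it contains no such sequence if $\pi(\alpha)>c$. Lemma 6.1 with $D=[0,2]$ yields a $\Sigma^0_k$ set $S_c^*$ such that

$$
\{\pi<c\}\subset S^*_c\cap(0,2]\subset\{\pi\le c\}. \tag{6.1}
$$

Taking the union over the rational numbers $c<c_0$ shows that $\{\pi<c_0\}$ is $\Sigma^0_k$ in $(0,2]$. The same argument applies to $1-\pi$. By Theorem 2.2(2), $\pi$ is of Baire class $k-1$.

*Scheme (P).* Let $\pi$ be $k$-attainable, with $k\ge2$. Apply Lemma 5.2 with $\Theta=\Omega^{\mathbb N}$ and $F_{\theta,s}=G_{\theta_s}$. The power of each member is continuous on $\Theta$. If $\theta_s\to a$ in $\Omega$ and $a_j\to\alpha>0$, we obtain a model of (P) with target law $G_a\in\mathrm{DA}(\alpha)$. In this model the upper and lower powers equal $\pi(\alpha)$.

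Lemma 5.1 gives $\Sigma^0_{k+1}$ sets $S_c\subset\Omega^{\mathbb N}$. The map $a\mapsto(2^{-j}a_j)_j$ identifies $\Omega$ with a compact convex subset of $\ell^2$. We can thus apply Lemma 6.1 twice, first with $D=\Omega$ and then with $D=[0,2]$. This produces $\Sigma^0_{k-1}$ sets which satisfy (6.1). As above, we conclude that $\pi$ is of Baire class $k-2$. ∎

## 7 Conclusion

The double limit in the theorem of Olivero and Talay is required by their hypotheses, whatever the statistic. Dropping the assumption that the law lies in a domain of attraction costs exactly one more limit. So does replacing independence by ergodicity or by propagation of chaos, and the two costs add up.

Our results concern pointwise asymptotic guarantees over the whole of $\mathrm{DA}(2)$, for tests which see only the sample. They do not exclude good rules for choosing $n$ on smaller classes of laws. In (E) and (P), our examples exploit the absence of a known rate of convergence for the empirical law of the observations, and the noise in (5.2) is degenerate. We have not treated uniformly elliptic particle systems, nor have we characterized the $k$-attainable functions in (E) for $k\ge3$.

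## Appendix. Proof of Lemma 5.6

For the first claim, a $\Sigma^0_3$ set is a countable union of $G_\delta$ sets, and each of these is a decreasing intersection of open sets. A $\Sigma^0_2$ set is a countable union of closed sets, and each closed subset of $\mathcal C$ is a decreasing intersection of clopen sets.

For the second claim, write $A=\bigcap_iA_i$ with $A_i\in\Sigma^0_3$, respectively $A_i\in\Sigma^0_2$. Passing to complements, it suffices to show that every $Q\in\Pi^0_3$ is the $\limsup$ of a sequence of closed sets, and that every $Q\in\Pi^0_2$ is the $\limsup$ of a sequence of clopen sets.

Every open subset of $\mathcal C$ is a countable disjoint union of clopen sets. Consequently, every $F_\sigma$ set is a countable disjoint union of closed sets. Indeed, it is a countable disjoint union of sets which are intersections of a closed set and an open set.

Write $Q=\bigcap_aQ_a$ with decreasing sets $Q_a$ which are $F_\sigma$, respectively open. Split each $Q_a$ into disjoint sets $C_{ab}$, $b\ge1$, which are closed, respectively clopen, and possibly empty. A point lies in $C_{ab}$ for infinitely many pairs $(a,b)$ if and only if it lies in $Q_a$ for infinitely many $a$. This happens if and only if it lies in $Q$. ∎

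## References

1. N. H. Bingham, C. M. Goldie and J. L. Teugels. *Regular Variation*. Cambridge University Press, 1987.
2. P. Boeken, E. Skapinakis, K. Genin and J. M. Mooij. Topological criteria for hypothesis testing with finite-precision measurements. arXiv:2601.13946, 2026.
3. T. M. Cover. On determining the irrationality of the mean of a random variable. *Ann. Statist.* 1, 1973.
4. M. de Brecht. Levels of discontinuity, limit-computability, and jump operators. In *Logic, Computation, Hierarchies*. De Gruyter, 2014.
5. A. Dembo and Y. Peres. A topological criterion for hypothesis testing. *Ann. Statist.* 22, 1994.
6. W. Feller. *An Introduction to Probability Theory and Its Applications*, Vol. II, 2nd edition. Wiley, 1971.
7. P. Hall and A. H. Welsh. Best attainable rates of convergence for estimates of parameters of regular variation. *Ann. Statist.* 12, 1984.
8. D. L. Hawkins. Can the finiteness of a mean be tested? *Statist. Probab. Lett.* 32, 1997.
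9. A. S. Kechris. *Classical Descriptive Set Theory*. Springer, 1995.
10. K. T. Kelly. *The Logic of Reliable Inquiry*. Oxford University Press, 1996.
11. L. Le Cam and L. Schwartz. A necessary and sufficient condition for the existence of consistent estimates. *Ann. Math. Statist.* 31, 1960.
12. D. M. Mason. Laws of large numbers for sums of extreme values. *Ann. Probab.* 10, 1982.
13. G. Morvai and B. Weiss. On classifying processes. *Bernoulli* 11, 2005.
14. A. B. Nobel. Hypothesis testing for families of ergodic processes. *Bernoulli* 12, 2006.
15. S. Y. Novak. Lower bounds to the accuracy of inference on heavy tails. *Bernoulli* 20, 2014.
16. H. Olivero and D. Talay. A hypothesis test for the domain of attraction of a random variable. arXiv:2210.07885, 2022.
17. S. Yao. Independence is not always consistently testable. arXiv:2608.07860, 2026.
18. A. C. Hansen. On the solvability complexity index, the $n$-pseudospectrum and approximations of spectra of operators. *J. Amer. Math. Soc.* 24, 2011.
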